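\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LC}{\texttt{LIN-COMB}}
\newcommand{\vmax}{v_{\max}}

\begin{document}

\title{Online Packing with Multiple Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kevi and Nguyen asked whether an online algorithm for packing problems can compete with the best time-varying combination of $K$ experts. We answer this question for experts whose solutions are feasible, with bounds that do not depend on the size of the instance. In adversarial order, the optimal ratio is $K$. It drops to $\Theta(\sqrt K)$ for linear programs if the algorithm may decrease earlier variables.

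Our main result is for requests that arrive in random order, with the experts' proposals fixed beforehand. We give an $O(\log(K\rho))$-competitive algorithm with irrevocable decisions for every packing linear program and every downward-closed $0$-$1$ problem, where $\rho$ is a known bound on the ratio between the values of proposals. For $0$-$1$ problems this is optimal when $\rho=K^{\Theta(1)}$. For unit values and accept/reject decisions, the optimal ratio is $\Theta(\log K/\log\log K)$. The random-order algorithms may take exponential time. As a consequence, the downward-closed secretary problem on $n$ elements has optimal ratio $\Theta(\log n/\log\log n)$ for $0$-$1$ values and $\Theta(\log n)$ for general values.
\end{abstract}

\section{Introduction}

An online algorithm often has several sources of advice, such as learned models, heuristics and other algorithms. We call them \emph{experts}. The usual goal is to do nearly as well as the best of them. This goal is too modest when each expert is right about a different part of the input, because a combination that changes over time can then be far better than any single expert.

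For covering problems, Anand, Ge, Kumar and Panigrahi \cite{AGKP} and Kevi and Nguyen \cite{KN} studied such dynamic benchmarks. The latter introduced the benchmark \LC{} and proved a ratio of $O(\log(K\rho))$, where $K$ is the number of experts and $\rho$ measures the spread of their solutions. The ratio depends on the advice and not on the size of the problem. They left open the case of packing problems and of non-linear objectives.

Packing has a difficulty that covering does not have. In a covering problem, following the wrong expert wastes money, and one can still switch to the right expert afterwards. In a packing problem, one wrong acceptance may block everything that the right expert proposes later. We determine how much this costs. In adversarial order it rules out any logarithmic guarantee. In random order, a ratio of $O(\log(K\rho))$ is possible whatever the packing constraints are.

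\subsection{Model and Problem}

\paragraph{Packing problem with experts.}
There are $T$ requests, revealed one by one, and $K\ge2$ experts. We consider two forms of the problem.

In a \emph{packing linear program}, request $t$ reveals a variable $x_t\ge 0$, its value $c_t\ge0$ and its coefficients $a_{jt}\ge0$ in the constraints $\sum_t a_{jt}x_t\le1$. Expert $k$ proposes an amount $s_{t,k}\ge0$. The algorithm then sets $x_t$, aiming to maximize $\sum_t c_tx_t$.

In a \emph{$0$-$1$ packing problem}, each expert either rejects the request or proposes an \emph{action} that serves it, for example a route or a bundle of goods. Action $a$ has a value $v(a)$. The algorithm accepts at most one proposed action per request, and it maximizes the total accepted value. The accepted set must belong to a family $\F$ of \emph{feasible} sets, each with at most one action per request. We assume only that $\F$ is downward closed. The algorithm can test the feasibility of any set of actions that it has seen.

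Decisions are irrevocable unless we say otherwise.

\paragraph{Experts.}
The proposals of each expert form a feasible solution. We discard proposals of value zero. The number $\rho\ge1$ is an upper bound on the ratio between the values of any two remaining proposals. In a linear program, the value of a proposal is $c_ts_{t,k}$.

\paragraph{Benchmark.}
At each request, the benchmark may choose new weights on the experts and take any amount up to the weighted proposal (Figure~\ref{fig:lc}). For $0$-$1$ problems its choices are integral, so \LC{} is the largest value of a feasible set of proposed actions. An algorithm is \emph{$\alpha$-competitive} if its expected value is at least $\LC/\alpha$ on every instance.

\begin{figure}[ht]
\begin{mdframed}
\begin{align*}
\max\ \sum_{t=1}^T c_tx_t\qquad\text{subject to}\qquad
 \sum_{t=1}^T a_{jt}x_t&\le1 &&\forall\, j\\
 0\le x_t&\le\sum_{k=1}^K w^t_k\,s_{t,k} &&\forall\, t\\
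 \sum_{k=1}^K w_k^t&=1,\quad w^t\ge0 &&\forall\, t
\end{align*}
\end{mdframed}
\caption{The \LC{} benchmark for packing}
\label{fig:lc}
\end{figure}

Feasibility is an explicit requirement, since it is not preserved when the weights change. The benchmark is at least the value of the best expert and at most the sum of the values of all experts. Both extremes occur.

\paragraph{Arrival order.}
In the \emph{adversarial order} model, an adversary fixes the sequence of requests and proposals. In the \emph{random order} model, it fixes the requests together with their proposals, and these are then shuffled uniformly. Thus a proposal may depend on the request and on the whole instance, but not on the shuffle. The algorithm knows $T$, $K$ and $\rho$. In asymptotic expressions, every logarithm is taken to be at least $1$.

\subsection{Our approach and contribution}

Table~\ref{tab} lists the results. The lower bounds hold for randomized algorithms with unlimited computation.

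\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l|l|l}
Order & Problem & Upper bound & Lower bound\\ \hline
random & $0$-$1$ & $O(\log(K\rho))$ & $\Omega(\log\min\{K,\rho\})$ and\\
 & & & $\Omega\bigl(\min\bigl\{K,\frac{\log(K\rho)}{\log\log(K\rho)}\bigr\}\bigr)$\\
random & linear program & $O(\log(K\rho))$ & \\
random & $0$-$1$, unit values, accept/reject & $O\bigl(\frac{\log K}{\log\log K}\bigr)$ & $\Omega\bigl(\frac{\log K}{\log\log K}\bigr)$\\ \hline
adversarial & $0$-$1$ or linear program & $K$ & $K$\\
adversarial & linear program, decreases allowed & $\sqrt{2K}$ & $\lfloor\sqrt K\rfloor/2$
\end{tabular}
\caption{Competitive ratios in the \LC{} benchmark}
\label{tab}
\end{table}

The main algorithm (Section~\ref{sec:main}) uses past requests to estimate the value that is still compatible with its decisions. The danger is overfitting: the decisions may fit the past well and leave no room for the future. We take a soft maximum over all subsets of the past as our estimate. A correlation inequality then shows that a large estimate comes with many acceptable future requests, except with exponentially small probability. This is strong enough for a union bound over the possible decisions, at a cost of $O(\log(K\rho))$ per accepted action. The algorithm also handles fractionally subadditive objectives, including monotone submodular ones, with $\rho$ defined suitably (Corollary~\ref{cor:xos}).

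For unit values (Section~\ref{sec:unit}), we gain a factor $\log\log K$ by distinguishing two cases according to the \emph{number} of feasible sets. If there are many, a rule based on counting them collects many items. If there are few, one random feasible set from the past filters the future down to a much easier instance.

These results also apply to the downward-closed secretary problem on $n$ elements, which is the case of $n$ experts who propose one element each. To our knowledge, the best bounds for it were $\Omega(\log n/\log\log n)$ and $O(\log n)$, both for $0$-$1$ values and for general values. We close the gap in both cases, at different ends (Corollary~\ref{cor:sec}). For $0$-$1$ values we improve the algorithm, and for general values we improve the lower bound.

The random-order algorithms are not efficient. Polynomial time should not be expected in this generality, since the problem contains maximum independent set.

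\subsection{Related work and discussions}

Our model is the packing counterpart of the model of \cite{KN}. In that paper, the final solution of the benchmark dominates a convex combination of the experts' final solutions, so its cost equals that of the best expert. In packing, the benchmark can be $K$ times better than the best expert. In this respect it is closer to the benchmark of \cite{AGKP}, which may follow a different suggestion at each step. For metrical task systems, the optimal ratio against such a benchmark is $\Theta(K^2)$ \cite{ACEPS}. Committing to one of many options so as to compete with the best single one was studied in \cite{AAFL}. Packing with a single prediction is treated in \cite{GLS}.

Without experts, the ratios for online packing depend on the number of constraints, the column sparsity or the capacities \cite{BN,KRTV}. Our $\sqrt{2K}$ bound uses prices as in the primal-dual method \cite{BN}. A square root of the load also appears in online set packing \cite{EHMPRR}, where it is multiplied by the size of the sets.

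The closest techniques come from the downward-closed secretary problem. Babaioff, Immorlica and Kleinberg \cite{BIK} proved the lower bound $\Omega(\log n/\log\log n)$, and we reuse their example. Rubinstein \cite{R} gave ratios $O(\log n)$ for $0$-$1$ values and $O(\log n\log r)$ in general, where $r$ is the largest size of a feasible set. From his work we take the idea of testing a request against the past and applying a union bound over the accepted set. Rubinstein and Singla \cite{RS} reached $O(\log n)$ for general values by making the large decisions first, and we follow that principle. We do not claim the $O(\log n)$ upper bound as new. Our general bound replaces $n$ by $K\rho$ and allows a request to have several actions of different values. Exponential weights as a means of obtaining a stable choice are familiar from differential privacy \cite{MT}.

\section{Online packing with multiple experts in random order}\label{sec:main}

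We first treat $0$-$1$ problems, in a form that does not mention the experts. Each request has a finite, possibly empty, set of actions of positive value, and each single action is feasible. Let $N$ be the total number of actions, $\vmax$ their largest value and $\OPT$ the largest value of a feasible set. The algorithm is given a number $M\ge2$ such that
\begin{equation}\label{eq:dense}
N\,\vmax\le M\cdot\OPT .
\end{equation}
The experts will guarantee this with $M=K\rho$.

\subsection{Competitive Algorithm}

\paragraph{Preprocessing.}
We draw $T$ independent uniform numbers in $[0,1]$, sort them, and use them as the arrival times. The requests then have independent uniform arrival times. Let $U_\tau$ be the set of requests that have arrived by time $\tau$.

We round all values down to powers of two and double $M$. This preserves \eqref{eq:dense} and loses a factor of at most $2$. Each action receives an independent random label, and ties between sets of actions are broken by these labels. The analysis conditions on the labels, so tie-breaking is independent of the arrival times.

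\paragraph{Potential.}
The state consists of the accepted set $W\in\F$ and a \emph{level} $\ell$, which is a power of two. Let $B$ be a set of requests. Consider the actions of value at most $\ell$ that belong to requests in $B$ not served by $W$. Among the sets of such actions whose union with $W$ is feasible, let $S(B)$ be the most valuable one. Let $f_{W,\ell}(B)$ be its value, and let $b(B)$ be the number of its actions of value exactly $\ell$. Since $\F$ is downward closed, every request $i$ satisfies
\begin{equation}\label{eq:lip}
0\le f_{W,\ell}(B+i)-f_{W,\ell}(B)\le\ell .
\end{equation}
For a set $U$ of requests, define
\[
\Phi(U,W,\ell)=\ell\,\ln\Bigl(2^{-|U|}\sum_{B\subseteq U}e^{f_{W,\ell}(B)/\ell}\Bigr),
\]
and let $\mu$ be the distribution on subsets of $U$ with $\mu(B)$ proportional to $e^{f_{W,\ell}(B)/\ell}$. If $a$ is an action of value $\ell$ of a request $i\notin U$, its \emph{score} is
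\[
q(a)=\Pr_{B\sim\mu}\bigl[a\in S(B+i)\bigr].
\]

\paragraph{Algorithm.}
Set $L=\lceil\log_2(48M)\rceil$, $R=144L$ and $\theta=1/(112RM)$. With probability $1/2$, run the classical secretary rule \cite{D} on the best action of each request. This collects at least $\vmax/e$ in expectation. Otherwise, run the following \emph{main rule}.
\begin{enumerate}
\item Reject everything until time $1/3$. Set $W=\emptyset$ and let $\ell$ be the largest value seen. Stop if no action has been seen.
\item Start an independent Poisson clock of rate $R$, and halve $\ell$ whenever it rings. Stop after the $L$-th ring or at time $2/3$, whichever comes first.
\item When a request arrives in this period, let $U$ be the set of earlier requests. If the request has actions of value $\ell$ with score at least $\theta$, add one of them to $W$.
\end{enumerate}
A positive score implies $W+a\in\F$, so the solution stays feasible.

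\subsection{Analysis}

We associate two quantities with a triple $(U,W,\ell)$:
\[
\beta=\E_{B\sim\mu}[b(B)],\qquad y=\sum_a q(a),
\]
where the sum is over the actions of value $\ell$ of the requests outside $U$. The first measures what is lost by leaving the current level. The second measures how many acceptable requests are still to come.

\begin{lemma}\label{lem:pot}
The function $\Phi$ is non-decreasing in $U$. Accepting an action decreases it by at most $\ell(1+\ln(1/\theta))$. Halving the level decreases it by at most $\ell\beta$.
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:lip}.

Suppose that action $a$ of request $i$ is accepted. If $a\in S(B+i)$, then the set $S(B+i)-a$ shows that
\[
f_{W+a,\ell}(B)\ge f_{W,\ell}(B+i)-\ell\ge f_{W,\ell}(B)-\ell .
\]
These sets $B$ have $\mu$-probability at least $\theta$. Hence the sum in the definition of $\Phi$ is multiplied by at least $\theta/e$. Adding $i$ to $U$ afterwards does not decrease $\Phi$.

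For the last claim, write $f=f_{W,\ell}$ and $f'=f_{W,\ell/2}$, so that $f'\ge f-\ell b$. Let $\E_0$ denote the average over all $B\subseteq U$. Applying Jensen's inequality twice,
\[
\frac\ell2\ln\E_0\,e^{2f'/\ell}\ \ge\ \ell\ln\E_0\,e^{f'/\ell}\ \ge\ \Phi(U,W,\ell)+\ell\ln\E_\mu\,e^{-b}\ \ge\ \Phi(U,W,\ell)-\ell\beta. \qedhere
\]
\end{proof}

The next lemma relates the past to the future.

\begin{lemma}\label{lem:gen}
Fix $W\in\F$, a level $\ell$ and a time $\tau\le2/3$. With $\beta$ and $y$ evaluated at $(U_\tau,W,\ell)$,
\[
\E\,e^{\beta/7-y}\le1 .
\]
\end{lemma}
\begin{proof}
Draw $U=U_\tau$ and then $B\sim\mu$. Let $\Gamma(B)$ be the set of requests $i\notin B$ such that $S(B+i)$ contains an action of $i$ of value $\ell$. This set depends on $B$ but not on $U$. Put
\[
X=|\Gamma(B)\cap U|,\qquad Y=|\Gamma(B)\setminus U| .
\]
Then $\E[Y\mid U]=y$. By \eqref{eq:lip}, we have $\mu(B)\ge\mu(B+i)/e$ for $i\in U\setminus B$. Therefore
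\[
\E[X\mid U]=\sum_{i\in U}\ \sum_{B\subseteq U-i}\mu(B)\,\mathbf 1[i\in\Gamma(B)]\ \ge\ \frac1e\sum_{B'\subseteq U}\mu(B')\,b(B')=\frac\beta e .
\]

Now condition on $B$ instead. Write $Z(U)=e^{\Phi(U,W,\ell)/\ell}$. A pair $B\subseteq U$ has probability
\[
(\tau/2)^{|U|}(1-\tau)^{T-|U|}\,e^{f_{W,\ell}(B)/\ell}/Z(U).
\]
So the conditional law of $U\setminus B$ is a product measure $\nu$ reweighted by $1/Z(U)$. Under $\nu$, each request outside $B$ is present with probability $p=(\tau/2)/(1-\tau/2)\le1/2$.

The function $g=(3/2)^X2^{-Y}$ is non-decreasing in $U$, and $1/Z$ is non-increasing by Lemma~\ref{lem:pot}. Harris's inequality \cite{H} states that two such functions are non-positively correlated under a product measure. Thus
\[
\E[g\mid B]=\frac{\E_\nu[g/Z]}{\E_\nu[1/Z]}\le\E_\nu[g]=\Bigl(\frac{3p}2+\frac{1-p}2\Bigr)^{|\Gamma(B)|}\le1 .
\]
On the other hand, Jensen's inequality gives
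\[
\E[g\mid U]\ge\exp\Bigl(\frac{\ln(3/2)}e\,\beta-y\ln2\Bigr)\ge e^{\beta/7-y}.
\]
Taking expectations proves the lemma.
\end{proof}

\begin{theorem}\label{thm:main}
Under \eqref{eq:dense} and in random order, the algorithm collects $\Omega(\OPT/\log M)$ in expectation.
\end{theorem}
\begin{proof}
Let $A$ be the expected value collected by the main rule. All integrals below are over the period in which its clock runs, which has length at most $1/3$. The integrands are evaluated at the current state.

\emph{The total decrease of the potential.} A uniform subset of $U_{1/3}$ contains each request with probability $1/6$, and all its actions have value at most the initial level. By Jensen's inequality, the initial potential is at least $\OPT/6$ in expectation. (We take it to be zero if no action has been seen.)

The potential never exceeds $\OPT$. After $L$ rings it is at most $N\vmax2^{-L}\le\OPT/48$. By Markov's inequality, the $L$-th ring comes after time $2/3$ with probability at most $3L/R=1/48$. So the final potential is at most $\OPT/24$ in expectation. The clock has rate $R$, and Lemma~\ref{lem:pot} gives
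\begin{equation}\label{eq:1}
\frac{\OPT}8\le\bigl(1+\ln(1/\theta)\bigr)A+R\;\E\!\int\ell\beta\,d\tau .
\end{equation}

\emph{A bound for all accepted sets at once.} For a fixed time $\tau$ and level $\ell$, let
\[
\Xi_{\tau,\ell}=\ln\Bigl(1+\sum_{F\in\F}\theta^{|F|}\,e^{\beta(U_\tau,F,\ell)/7-y(U_\tau,F,\ell)}\Bigr)\ \ge\ 0 .
\]
By Lemma~\ref{lem:gen} and Jensen's inequality, $\E\,\Xi_{\tau,\ell}\le\ln(1+(1+\theta)^N)\le1+\theta N$. Keeping only the term $F=W$ shows that the current state satisfies
\begin{equation}\label{eq:2}
\beta\le7\bigl(y+|W|\ln(1/\theta)+\Xi_{\tau,\ell}\bigr).
\end{equation}

\emph{The three terms.} We have
\begin{align}
\E\!\int\ell\,y\,d\tau&\le A+\tfrac13\,\theta N\vmax, \label{eq:3}\\
R\;\E\!\int\ell\,|W|\,d\tau&\le2A, \label{eq:4}\\
\E\!\int\ell\,\Xi_{\tau,\ell}\,d\tau&\le\tfrac23\,\vmax(1+\theta N). \label{eq:5}
\end{align}
The reasons are as follows.
\begin{itemize}
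\item[\eqref{eq:3}] The scores of the actions of one request sum to at most $1$, and the scores below $\theta$ sum to at most $\theta N$. So at least $y-\theta N$ future requests would be accepted if they arrived now. Each arrives at rate $1/(1-\tau)\ge1$ and brings value $\ell\le\vmax$.
\item[\eqref{eq:4}] The left side is the expected sum of $\ell|W|$ over the moments just before the rings. An accepted action $a$ contributes at most $v(a)(1+\frac12+\frac14+\cdots)$ to this sum.
\item[\eqref{eq:5}] Bound the integrand by the sum of $\ell'\,\Xi_{\tau,\ell'}$ over all powers of two $\ell'\le\vmax$.
\end{itemize}

Substituting \eqref{eq:2}--\eqref{eq:5} into \eqref{eq:1} yields
\[
\frac{\OPT}8\le\bigl(1+7R+15\ln(1/\theta)\bigr)A+5R\,\vmax+7R\,\theta N\vmax .
\]
By \eqref{eq:dense}, the last term is at most $\OPT/16$. Both $R$ and $\ln(1/\theta)$ are $O(\log M)$, so $\OPT=O(\log M)(A+\vmax)$. The algorithm collects at least $(A+\vmax/e)/2$.
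\end{proof}

\begin{corollary}\label{cor:experts}
In random order, there is an $O(\log(K\rho))$-competitive algorithm in the \LC{} benchmark for every $0$-$1$ packing problem and every packing linear program.
\end{corollary}
\begin{proof}
In a $0$-$1$ problem, every action belongs to one of $K$ feasible solutions. Hence $N\vmax\le\rho\sum_av(a)\le K\rho\cdot\OPT$, and $\OPT=\LC$.

In a linear program, let $u_t=\max_ks_{t,k}$, so that $\sum_tc_tu_t\le K\cdot\LC$. If $u_t>0$, give request $t$ the actions $x_t=2^{-h}u_t$ for $0\le h\le H=\lceil\log_2(2K)\rceil$. Take an optimal solution of \LC. Dropping the variables with $x_t<u_t/(2K)$ loses at most half of its value. Rounding the others down to actions loses at most another factor $2$. So $\OPT\ge\LC/4$. Moreover $N\vmax\le(H+1)\rho\sum_tc_tu_t$, and \eqref{eq:dense} holds with $M=4(H+1)K\rho$.
\end{proof}

Allowing several actions per request also lets us treat non-linear objectives. A set function is \emph{fractionally subadditive} if it is a maximum of non-negative additive functions. Every monotone submodular function that vanishes on the empty set has this form.

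\begin{corollary}\label{cor:xos}
Consider a $0$-$1$ packing problem with a fractionally subadditive objective $\varphi$, which can be evaluated on revealed actions. Suppose that the solution $E_k$ of every expert satisfies $|E_k|\cdot\max_a\varphi(\{a\})\le\rho\,\varphi(E_k)$. In random order, there is an $O(\log(K\rho))$-competitive algorithm against the best feasible set of proposed actions.
\end{corollary}
\begin{proof}
Let $P$ be the value of the benchmark. The hypothesis gives $N\max_a\varphi(\{a\})\le K\rho P$. Replace each action $a$ with $\varphi(\{a\})>0$ by copies of values $2^{-h}\varphi(\{a\})$, for $0\le h\le H=\lceil\log_2(2K\rho)\rceil$. Declare a set of copies feasible if its underlying actions are distinct and feasible, and each of its subsets has total value at most $\varphi$ of the underlying actions. This family is downward closed, and the additive value of a feasible set is a lower bound on its true value.

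Let $S^*$ be optimal, and let $g\le\varphi$ be additive and non-negative with $g(S^*)=P$. Drop the actions with $g(a)<\varphi(\{a\})/(2K\rho)$ and round the other values $g(a)$ down to copies. This gives a feasible set of value at least $P/4$. Theorem~\ref{thm:main} applies with $M=4(H+1)K\rho$.
\end{proof}

\section{Unit values in random order}\label{sec:unit}

Suppose now that each request has at most one action, which we call an \emph{item}, and that all values are $1$. Write $r=\OPT$. Condition \eqref{eq:dense} becomes $N\le Mr$, and we may assume $M\ge16$. In this section $\F$ is the family of feasible sets of these $N$ items, and $U_\tau$ is the set of items that have arrived by time $\tau$.

\subsection{Competitive Algorithm}

\paragraph{Counting rule.}
This rule has a parameter $m\ge3$, and we put $\theta=m^{-2}$. For a feasible set $W\subseteq U$, define
\[
Z(U,W)=|\{S\in\F: W\subseteq S\subseteq U\}|,\qquad
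G(U,W)=\{i\in U\setminus W: Z(U,W+i)\ge\theta\,Z(U,W)\},
\]
where the count is zero if $W+i$ is infeasible. The rule rejects everything until time $1/2$. Afterwards, it adds an item $i$ arriving at time $\tau$ to $W$ if and only if $i\in G(U_\tau,W)$. This preserves feasibility.

\paragraph{Algorithm.}
Let $\lambda=(\ln M)^{1/16}$ and $\Lambda=\lambda^4$. Run one of the following, each with probability $1/2$.
\begin{enumerate}
\item Apply the counting rule with $m=16M$.
\item Reject everything until time $1/2$. Draw a feasible set $S\subseteq U_{1/2}$ with probability proportional to $\Lambda^{|S|}$. Apply the counting rule with $m=200\lambda^8$ to the items of
\[
C=\{i\notin U_{1/2}: S+i\in\F\},
\]
rescaling the remaining time to $[0,1]$. The set $S$ serves only to define $C$.
\end{enumerate}

\subsection{Analysis}

\begin{lemma}\label{lem:count}
On every instance with $N$ items, the output $W$ of the counting rule satisfies
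\[
\E|W|\ge\frac{\ln|\F|-8N/m}{14\ln m}.
\]
\end{lemma}
\begin{proof}
Let $Q$ be a uniform member of $\F$, viewed as a vector of indicators. For any fixed $U$, the chain rule shows that the entropy of $Q\cap U$ is at least $\sum_{i\in U}H(Q_i\mid Q_1,\dots,Q_{i-1})$. The set $Q\cap U$ is feasible, so this entropy is at most $\ln Z(U,\emptyset)$. Consequently $H_0=\ln Z(U_{1/2},\emptyset)$ satisfies $\E H_0\ge\frac12\ln|\F|$.

Let $W_\tau=W\cap U_\tau$. The count $Z$ is non-decreasing in $U$, and an acceptance multiplies it by at least $\theta$. Hence $\ln Z(U_\tau,W_\tau)\ge H_0-|W|\ln(1/\theta)$ for $\tau\ge1/2$.

Take a uniform set among those counted by $Z(U_\tau,W_\tau)$. The indicator of an item in $G(U_\tau,W_\tau)$ has entropy at most $1$. Any other indicator is constant or has mean below $\theta$, so its entropy is at most $\theta\ln(e/\theta)\le2/m$. By subadditivity of entropy,
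\begin{equation}\label{eq:G}
|G(U_\tau,W_\tau)|\ge H_0-|W|\ln(1/\theta)-2N/m .
\end{equation}

For a fixed $F\in\F$, put $G_\tau^F=G(U_\tau,F\cap U_\tau)\setminus F$ and $I(F)=\int_{1/2}^1|G^F_\tau|\,d\tau$. Let $\mathcal E(F)$ be the event that no item arrives at a time $\tau>1/2$ at which it belongs to $G_\tau^F$. We claim that
\[
\E\bigl[\mathbf 1_{\mathcal E(F)}\,e^{I(F)}\bigr]\le1 .
\]
Condition on the arrival times of the items of $F$, and run time backwards from $1$. Each item of $U_\tau\setminus F$ leaves at rate $1/\tau\ge1$, and $G^F_\tau$ is determined by the current state. Consider the process that equals $\exp\int_\tau^1|G^F_\sigma|\,d\sigma$ until an item of the current set $G^F_\tau$ leaves, and equals zero afterwards. It grows at relative rate $|G^F_\tau|$ and drops to zero at a rate at least as large. So it is a supermartingale starting at $1$, which proves the claim.

The event $\mathcal E(W)$ always holds, by the definition of the rule. Therefore
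\[
\E\bigl[I(W)-|W|\ln(1/\theta)\bigr]\le\ln\E\sum_{F\in\F}\theta^{|F|}\,\mathbf 1_{\mathcal E(F)}\,e^{I(F)}\le\theta N .
\]
By \eqref{eq:G}, we also have $2I(W)\ge H_0-|W|(1+\ln(1/\theta))-2N/m$. Together these give
\[
\tfrac12\ln|\F|\le(1+6\ln m)\,\E|W|+2N/m+2\theta N\le7\ln m\cdot\E|W|+4N/m. \qedhere
\]
\end{proof}

When $\F$ is small, a member of a large feasible set can be guessed from the other members. The proof is the telescoping argument of the halving algorithm \cite{L}. For $A\in\F$, choose $k$ uniformly in $\{0,\dots,|A|\}$, then a uniform $k$-subset of $A$, and then a uniform member of $\F$ containing this subset. Let $\pi(i,A)$ be the probability that the last set contains $i$.

\begin{lemma}\label{lem:guess}
Every non-empty $S\in\F$ satisfies $\sum_{i\in S}\pi(i,S-i)\ge|S|\cdot|\F|^{-1/|S|}$.
\end{lemma}
\begin{proof}
Order $S$ uniformly at random, and let $n_k$ be the number of feasible sets that contain its first $k$ items. The predecessors of an item $i$ are distributed as the subset chosen in the definition of $\pi(i,S-i)$. So the sum in the lemma equals $\E\sum_{k=1}^{|S|}n_k/n_{k-1}$. The product of these ratios is at least $1/|\F|$. The inequality of arithmetic and geometric means finishes the proof.
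\end{proof}

\begin{lemma}\label{lem:filter}
Let $r(C)$ be the largest size of a feasible subset of $C$. Then $\E|C|\le2r$. If $|\F|\le\lambda^r$, then also $\E\,r(C)\ge r/(4\lambda^8)$.
\end{lemma}
\begin{proof}
Write $U=U_{1/2}$, and let $\Psi(U)$ be the sum of $\Lambda^{|S|}$ over the feasible sets $S\subseteq U$. A pair $(U,S)$ has probability $P(U,S)=2^{-N}\Lambda^{|S|}/\Psi(U)$. Since $\F$ is downward closed, $\Psi(U)\le\Psi(U+i)\le(1+\Lambda)\Psi(U)$. As $\Lambda\ge1$, every $i\in C$ satisfies
\[
\Lambda^{-1}P(U+i,S+i)\le P(U,S)\le2P(U+i,S+i).
\]
The map $(U,S,i)\mapsto(U+i,S+i,i)$ is a bijection from the triples with $i\in C$ to the triples with $i\in S$. Hence, for every non-negative function $g$,
\begin{equation}\label{eq:switch}
\Lambda^{-1}\,\E\sum_{i\in S}g(i,S-i)\ \le\ \E\sum_{i\in C}g(i,S)\ \le\ 2\,\E\sum_{i\in S}g(i,S-i).
\end{equation}
The choice $g=1$ gives $\E|C|\le2r$.

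Now suppose that $|\F|\le\lambda^r$. For fixed $U$, the quantity $\ln\Psi(U)$ equals the entropy of $S$ plus $\ln\Lambda\cdot\E[\,|S|\mid U]$. The entropy is at most $r\ln\lambda=\frac r4\ln\Lambda$. Also $\ln\Psi(U)\ge|S^*\cap U|\ln\Lambda$ for a fixed optimal set $S^*$. It follows that $\E|S|\ge r/2-r/4=r/4$.

The numbers $\pi(\cdot,S)$ are the marginals of a random feasible set, whose intersection with $C$ is feasible. So $r(C)\ge\sum_{i\in C}\pi(i,S)$. By \eqref{eq:switch} and Lemma~\ref{lem:guess},
\[
\E\,r(C)\ge\Lambda^{-1}\,\E\bigl[\,|S|\,\lambda^{-r/|S|}\bigr]\ge\Lambda^{-1}\cdot\frac r4\,\lambda^{-4}.
\]
The last step uses that $s\mapsto s\lambda^{-r/s}$, extended by $0$ at $0$, is convex and increasing.
\end{proof}

\begin{theorem}\label{thm:unit}
For unit values, at most one action per request and $N\le Mr$, the algorithm collects $\Omega(r\log\log M/\log M)$ items in expectation in random order. In particular, with $K$ experts it is $O(\log K/\log\log K)$-competitive in the \LC{} benchmark.
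\end{theorem}
\begin{proof}
Suppose first that $|\F|>\lambda^r$. In the first branch, $8N/m\le r/2\le\frac34\ln|\F|$, because $|\F|\ge2^r$. Lemma~\ref{lem:count} gives
\[
\E|W|\ge\frac{r\ln\lambda}{56\ln(16M)}=\Omega\Bigl(\frac{r\log\log M}{\log M}\Bigr).
\]

Otherwise, consider the second branch. Given $U_{1/2}$ and $S$, the items of $C$ have independent uniform arrival times in $(1/2,1]$. They form at least $2^{r(C)}$ feasible sets. Lemmas~\ref{lem:count} and~\ref{lem:filter} give
\[
\E|W|\ge\frac{r\ln2/(4\lambda^8)-16r/(200\lambda^8)}{14\ln(200\lambda^8)}
=\Omega\Bigl(\frac{r}{\sqrt{\log M}\,\log\log M}\Bigr),
\]
which is more than required. With $K$ experts we have $N\le Kr$.
\end{proof}

In the downward-closed secretary problem, a downward-closed family on $n$ elements is given. The elements reveal their non-negative values in random order, and each must be accepted or rejected on arrival.

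\begin{corollary}\label{cor:sec}
The optimal competitive ratio of the downward-closed secretary problem is $\Theta(\log n/\log\log n)$ for $0$-$1$ values and $\Theta(\log n)$ for general values.
\end{corollary}
\begin{proof}
After discarding elements that are worthless or infeasible on their own, \eqref{eq:dense} holds with $M=n$. Theorems~\ref{thm:main} and~\ref{thm:unit} give the upper bounds. The examples in Appendices~\ref{app:unit} and~\ref{app:log} use fixed families that are known to the algorithm, and they give the lower bounds.
\end{proof}

\section{Online packing with multiple experts in adversarial order}\label{sec:adv}

Following a uniformly random expert is $K$-competitive, and no irrevocable algorithm does better (Appendix~\ref{app:adv}). We therefore consider linear programs in which the algorithm may \emph{decrease} a variable after its arrival, losing the corresponding value. It may never increase a past variable, and its solution must be feasible at all times. The experts' proposals remain irrevocable.

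\subsection{Competitive Algorithm}

Let $u_t=\max_ks_{t,k}$ and $\delta=\sqrt{2/K}$, and ignore the requests with $c_t=0$. Each constraint $j$ has a price $\gamma_j$, initially zero. For every request $t$ that has arrived, the prices determine
\[
p_t=\sum_j\gamma_ja_{jt},\qquad z_t=\delta\,u_t\max\{0,\,1-p_t/c_t\}.
\]
When a request arrives, we do the following.
\begin{enumerate}
\item For each constraint $j$ in turn, raise $\gamma_j$ continuously while $\sum_ta_{jt}z_t>1$.
\item Set $x_t=\frac12(z_t+u_t/K)$ for all requests so far.
\end{enumerate}

\subsection{Analysis}

\begin{theorem}\label{thm:sqrt}
For packing linear programs in adversarial order with decreases allowed, the algorithm is $\sqrt{2K}$-competitive in the \LC{} benchmark.
\end{theorem}
\begin{proof}
Prices only rise, so $z_t$ and $x_t$ only fall after the arrival of $t$, and $z$ is feasible after step~1. The vector $u/K$ is dominated by the average of the experts' solutions. Hence $x$ is feasible.

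While $\gamma_j$ rises, we have $d\gamma_j\le\sum_ta_{jt}z_t\,d\gamma_j=\sum_tz_t\,dp_t$. Integrating,
\[
\sum_j\gamma_j\le\sum_t\int_0^{c_t}\delta\,u_t(1-p/c_t)\,dp=\frac\delta2\sum_tc_tu_t .
\]
An optimal solution $x^*$ of \LC{} is feasible and satisfies $x^*\le u$. With the final prices,
\[
\sum_tc_tx^*_t\le\sum_tp_tx_t^*+\sum_tu_t\max\{0,c_t-p_t\}\le\sum_j\gamma_j+\frac1\delta\sum_tc_tz_t .
\]
The right side is at most $\sqrt{K/2}\,\sum_tc_t(u_t/K+z_t)=\sqrt{2K}\,\sum_tc_tx_t$.
\end{proof}

\section{Conclusion}

The price of combining $K$ feasible experts in a packing problem depends on the arrival order. In adversarial order it is $K$, or $\Theta(\sqrt K)$ for linear programs with decreases allowed. In random order, with proposals fixed before the shuffle, it is $O(\log(K\rho))$.

Several questions remain. Our random-order bounds for $0$-$1$ problems differ by a factor of up to $\log\log(K\rho)$ for some values of $\rho$. We have not determined the optimal random-order ratio for linear programs, and we do not know whether $O(\log(K\rho))$ can be achieved for them in polynomial time. Finally, experts that react arbitrarily to the shuffle can recreate an adversarial order. It would be useful to know how much of this adaptivity can be tolerated.

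\appendix
\section*{Appendix}

\section{Counter examples in random order}

\begin{theorem}
For $0$-$1$ packing problems in random order, even with at most one action per request, every algorithm has ratio
\begin{enumerate}
\item $\Omega(\log K/\log\log K)$, already for unit values;
\item $\Omega(\log\min\{K,\rho\})$;
\item $\Omega(\min\{K,\log\rho/\log\log\rho\})$.
\end{enumerate}
\end{theorem}

Parts 1 and 3 together give the second lower bound in Table~\ref{tab}. We prove the three parts in turn.

Each example has a fixed downward-closed family on a set of elements, with one request per element. A random subset of the elements is \emph{active}. The others have value zero and are not proposed. It suffices to compare the expected value of the benchmark with that of a deterministic algorithm. We let the algorithm know all arrival times in advance, but it learns whether an element is active only on arrival.

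In the last two examples there are $n_0$ \emph{types} of elements, each with $D=\lceil2m^2\ln(2n_0m)\rceil$ copies, where $m$ is a parameter. Call the arrival times \emph{regular} if every type has at most $D(|I|+1/m)$ copies in every time interval $I$. The empirical distribution function of $D$ uniform samples deviates from the identity by more than $\varepsilon$ with probability at most $2e^{-2D\varepsilon^2}$ \cite{Ma}. Taking $\varepsilon=1/(2m)$, the times are regular with probability at least $1-1/m$.

\subsection{Unit values}\label{app:unit}

This is the example of \cite{BIK}. Let $m$ be the largest integer with $m^m\le K$. There are $K$ groups of $m$ elements, and a set is feasible if it lies within one group. Each element is independently active with probability $1/m$. Expert $k$ proposes the active elements of group $k$.

With probability at least $1-1/e$, some group is entirely active. The first acceptance confines the algorithm to one group, in which the expected number of later active elements is at most $1$. The ratio is therefore at least $(1-1/e)m/2$. The number of elements is $n=Km$.

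\subsection{A logarithmic lower bound}\label{app:log}

\paragraph{Elements.}
Let $m\ge4$ be a power of two. A \emph{block} of depth $j\in\{0,\dots,m-1\}$ is a half-open dyadic subinterval of $[0,1)$ of length $2^{-j}$. Each block is cut into $m$ equal half-open \emph{cells}. A type is a tuple $(Y,P,g,a,b)$, where $P$ is a cell of the block $Y$, the vectors $g$ and $a$ lie in $\mathbb F_2^{5m}$, and $b=(b_0,\dots,b_{m-1})\in\mathbb F_2^m$.

Let $H=2^{6m}$ be the number of pairs $(a,b)$. Each element is independently active with probability $1/(HD)$, and its value is then the length of its cell. There are $n=2^{O(m)}$ elements. Each has its own expert, who proposes it when it is active. The values differ by a factor of at most $2^m$.

\paragraph{Constraints.}
A set is feasible if it contains no conflicting pair. Distinct elements of types $(Y,P,g,a,b)$ and $(Y',P',g',a',b')$ conflict in two cases:
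\begin{itemize}
\item $Y=Y'$, and either $g\ne g'$ or $P=P'$;
\item the depth $j$ of $Y'$ exceeds that of $Y$, the block $Y'$ meets $P$, and $\langle a,g'\rangle\ne b_j$.
\end{itemize}

\begin{lemma}
The expected value of the benchmark is at least $m/2$.
\end{lemma}
\begin{proof}
For every triple $(Y,P,g)$, designate a uniformly random active element with this triple, or a uniformly random element if none is active. By symmetry, the pairs $(a,b)$ of the designated elements are independent and uniform. They are also independent of which triples have an active element. Call $g$ \emph{full} for $Y$ if $(Y,P,g)$ has an active element for every cell $P$ of $Y$. These events are independent, and each has probability at least $2^{-m}$.

Process the blocks by increasing depth. In each block we choose a vector $g$ and take its $m$ designated elements. A block $Y'$ of depth $j$ meets at most $\sum_{h=1}^{j}\max\{1,m2^{-h}\}\le2m$ cells of shallower blocks. The elements taken in those cells impose at most $2m$ linear equations on the vector of $Y'$. We choose the first full solution, or the zero vector if there is none.

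This choice does not depend on the pairs $(a,b)$ designated in $Y'$. So the vectors $a$ of all taken elements are independent and uniform. Those in the equations of $Y'$ are linearly independent except with probability $2^{-3m}$, and then there are at least $2^{3m}$ solutions. The probability that none of them is full is at most $(1-2^{-m})^{2^{3m}}\le2^{-3m}$.

There are fewer than $2^m$ blocks. With probability at least $1/2$, all of them have a full solution. We then obtain a feasible set with value $1$ at each of the $m$ depths.
\end{proof}

\begin{lemma}
The expected value of any algorithm is at most $6$.
\end{lemma}
\begin{proof}
Every feasible set has value at most $m$, so irregular arrival times contribute at most $1$. Fix regular times. The first accepted element of a block \emph{opens} it and fixes its vector $g$. The opening elements have total value at most $\sum_Y|Y|/m=1$.

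Fix $\xi\in[0,1)$, and count the other accepted active elements whose cell contains $\xi$. There are $m$ blocks that contain $\xi$. The period in which at least one of them is open splits into at most $m$ intervals, on each of which the set of open ones is constant.

Consider such an interval, and an open block containing $\xi$ with exactly $h$ deeper open blocks that contain $\xi$. An element of this block whose cell contains $\xi$ can be accepted only if it has the right vector $g$ and its pair $(a,b)$ satisfies $h$ equations. The equations involve different coordinates of $b$, so $H2^{-h}$ types qualify. Summing over $h$, at most $2H$ types qualify during the interval.

By regularity, at most $\sum_I2HD(|I|+1/m)\le4HD$ elements qualify at their arrival. Whether an element qualifies is determined before its activity is revealed. So the expected number of active ones is at most $4$. Integrating over $\xi$, the non-opening elements have expected value at most $4$.
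\end{proof}

The ratio is at least $m/12=\Omega(\log n)$. For part 2 of the theorem, choose $m=\Theta(\log\min\{K,\rho\})$ with $n\le K$ and $2^m\le\rho$. Any remaining experts propose nothing.

\subsection{The dependence on $\rho$}

Let $2\le m\le K$. The types are the nodes of a complete $m^2$-ary tree with depths $0,\dots,m-1$. A set is feasible if its elements sit at distinct nodes, none of which is an ancestor of another. Independently for each node, with probability $1/m$ one uniformly chosen copy is active. Its value at depth $j$ is $m^{-2j}$, the fraction of the leaves that lie below it. There is one expert per depth, who proposes the active elements at that depth. The topmost active elements form a feasible set of expected value $1-(1-1/m)^m\ge1/2$.

Every feasible set has value at most $1$, so irregular times contribute at most $1/m$ to the algorithm. Fix regular times. Call a node \emph{touched} if its subtree contains an accepted element. For each internal node, at most one element is accepted at a child while that node is untouched. These acceptances have total value at most $m/m^2=1/m$.

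Every other acceptance occurs at a node that is the highest untouched node on the path to each leaf below it. Fix a leaf. The highest untouched node on its path takes at most $m$ values over time. By regularity, at most $2D$ copies arrive at a node while it plays this role. Given the past, each of them is active with probability at most $\frac{1/(mD)}{1-1/m}\le\frac2{mD}$. Averaging over the leaves, these acceptances have expected value at most $4/m$.

The ratio is therefore at least $m/12$. The values differ by a factor of at most $m^{2m}$, which proves part 3.

\section{Counter examples in adversarial order}\label{app:adv}

\begin{theorem}
In adversarial order, every irrevocable algorithm has ratio at least $K$, both for linear programs and for $0$-$1$ problems. If decreases are allowed, every algorithm for linear programs has ratio at least $\lfloor\sqrt K\rfloor/2$. Both bounds hold with $\rho=1$.
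\end{theorem}
\begin{proof}
The first bound uses a standard example from call control \cite{ABFR}. The variables are the nodes of a complete $d$-ary tree with depths $0,\dots,K-1$, and each has value $1$. The variables on every root-to-leaf path must sum to at most $1$. There is one expert per depth, who proposes $1$ at that depth and $0$ elsewhere. The nodes arrive by increasing depth up to some depth $J$, and any further requests are worthless. The benchmark is at least $d^J$.

Let $\bar x_j$ be the expected average of the variables at depth $j$. It is the same for all $J\ge j$, and $\sum_j\bar x_j\le1$. The algorithm obtains at most a fraction $\sum_{j\le J}d^{\,j-J}\bar x_j$ of the benchmark. These $K$ fractions sum to at most $d/(d-1)$, so the ratio is at least $K(1-1/d)$. Let $d\to\infty$.

For the second bound, let $m=\lfloor\sqrt K\rfloor$. There are $m$ rounds, and round $j$ brings the variables $x_{j,1},\dots,x_{j,m}$, each of value $1$. Each variable has its own expert, who proposes $1$ for it and $0$ for the others. Draw $h^*\in[m]^m$ uniformly. The constraints are
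\[
\sum_{i}x_{j,i}\le1\quad\forall\, j\in[m],\qquad\qquad
\sum_{j:\ h_{<j}=h^*_{<j}}\ \ \sum_{i\ne h_j}x_{j,i}\le1\quad\forall\, h\in[m]^m .
\]
The coefficients revealed in round $j$ depend only on $h^*_{<j}$.

The variable $x_{j,h^*_j}$ appears in the constraint of $h$ only when $j$ is the first index at which $h$ and $h^*$ differ. Setting these $m$ variables to $1$ is thus feasible, and the benchmark is at least $m$.

At the end of round $j$, the algorithm's variables are independent of $h_j^*$, so $\E\,x_{j,h_j^*}\le1/m$. This variable cannot increase later. All remaining variables appear together in the constraint of $h^*$, so they sum to at most $1$. The expected value of the algorithm is at most $2$.
\end{proof}

\end{document}
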